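# When two solutions force weak sharpness for variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask when the existence of two solutions forces a variational inequality on a Hadamard manifold to be weakly sharp. Let $V$ be continuous and pseudomonotone, and let $z$ lie strictly between two solutions. We prove that weak sharpness holds at $z$ if $V(z)$ generates the normal space of the segment under the Jacobi operators. A modulus is given by a linear boundary value problem that does not involve the constraint set. Suppose now that the Jacobi operators act irreducibly along every geodesic segment, as they do on the universal cover of a closed manifold with a generic negatively curved metric. If a continuous monotone problem has at least two solutions, not all of them zeros of $V$, then its solution set is a geodesic interval and is weakly sharp except possibly at its endpoints. The proximal point algorithm, with summable errors and stepsizes bounded away from zero, then terminates unless it converges to an endpoint. The endpoints cannot be included. For constraint sets with nonempty interior, we also show that the local form of our condition is exactly what makes weak sharpness automatic.

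**KEYWORDS**

Variational inequalities; Weak sharpness; Finite termination; Hadamard manifolds; Jacobi operators; Kalman rank condition

## 1. Introduction

Weak sharp minima extend sharp minima to problems with more than one solution, and they lead to finite termination of the proximal point algorithm [1,2]. The corresponding notion for variational inequalities is due to Patriksson [3] and was developed by Marcotte and Zhu [4]; see also [5]. Variational inequalities on Hadamard manifolds go back to Németh [6]. Weak sharp minima on manifolds were studied in [7], and finite termination under conditions of this type in [8,9]. Nguyen [10] defined weak sharpness for variational inequalities on Hadamard manifolds and deduced finite termination of exact and inexact proximal point algorithms.

In these termination results weak sharpness is a hypothesis. It differs from ordinary sharpness only when there are several solutions, a case that the example in [10], which is flat and has one solution, does not exhibit. In Euclidean space, having several solutions does not help. For $X=\{x\in\mathbb R^3:x_3\ge0\}$ and $V(x)=(0,x_2,1)$, the solution set is a line on which $V$ has no zero. It is not weakly sharp, and the proximal point algorithm does not terminate if the second coordinate of the starting point is nonzero.

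Curvature is known to restrict convex objects. For instance, on hyperbolic space a $C^3$ convex function has zero gradient wherever its Hessian vanishes [11, Proposition 55]. The work closest to ours is that of Lytchak and Petrunin [12]. They proved that the tangent cones of a convex set are parallel along any geodesic in the set and satisfy an invariance condition involving the curvature. They deduced that, for a generic metric, the only line in such a cone at a boundary point is the tangent line of the geodesic. Qiu [13] constructed convex bodies with a geodesic segment in their boundary. These results concern the constraint set alone. They leave open whether $V(z)$ can be orthogonal to a tangent direction transversal to the solution set, which is how weak sharpness fails.

Our aim is to determine when two solutions force weak sharpness between them. As far as we know, this question has not been considered before. The answer is a rank condition of Kalman type on $V(z)$ and the Jacobi operators. Theorem 3.3 gives the underlying inequality, with a computable constant, for continuous pseudomonotone fields on any Hadamard manifold. Theorems 3.5 and 3.7 treat continuous monotone problems on manifolds without reducible geodesic segments. There, if the solution is not unique and $V$ is not identically zero on the solution set, weak sharpness and finite termination hold away from at most two points, with no error bound assumed. Theorem 4.2 shows that the local rank condition is necessary, for data that arise from a constraint set with nonempty interior. The proofs combine the lemma of Lytchak and Petrunin with one-dimensional versions of the maximum principles of Weinberger [14] and Hamilton [15], applied to a Jacobi field coupled with a Gramian.

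## 2. Preliminaries

We refer to [16] for Riemannian geometry. Throughout, $M$ is a smooth Hadamard manifold of dimension $m\ge2$, geodesics have unit speed, $B(z,\rho)$ is a closed ball, and $\mathbb B_z$ is the closed unit ball of $T_zM$.

For a nonempty closed convex set $S$, let $d_S=d(\cdot,S)$ and let $P(\cdot,S)$ be the projection onto $S$, which is nonexpansive. The function $d_S$ is convex, $d_S^2$ is of class $C^1$, and
$$\nabla d_S(p)=-\exp_p^{-1}P(p,S)/d_S(p),\qquad p\notin S.$$
We write $d_x$ for $d_{\{x\}}$. For $z\in S$, the normal cone is $N_S(z)=\{v:\langle v,\exp_z^{-1}p\rangle\le0\ \ \forall p\in S\}$. Its polar $T_S(z)=N_S(z)^\circ$ is the closure of the cone of velocities of geodesics that start at $z$ and run in $S$. The dual of a cone $C$ is $C^+=-C^\circ$.

Let $X\subset M$ be closed and convex, and let $V$ be a **continuous** vector field on $X$. We denote by $X^*$ the set of $x\in X$ such that
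$$\langle V(x),\exp_x^{-1}p\rangle\ge0\quad\text{for all }p\in X. \tag{1}$$
This set is closed. The field $V$ is *monotone* if $\langle V(q),\exp_q^{-1}p\rangle\le-\langle V(p),\exp_p^{-1}q\rangle$ for all $p,q\in X$. It is *pseudomonotone* if the right side is nonnegative whenever the left side is. In either case,
$$\langle V(p),\exp_p^{-1}x\rangle\le0\quad\text{for all }p\in X,\ x\in X^*. \tag{2}$$

**Definition 2.1.** The set $X^*$ is *weakly sharp at* $z\in X^*$ with modulus $\alpha>0$ if
$$\alpha\mathbb B_z\subset V(z)+[T_X(z)\cap N_{X^*}(z)]^\circ .$$
Equivalently, $\langle V(z),v\rangle\ge\alpha\|v\|$ for all $v\in T_X(z)\cap N_{X^*}(z)$.

The definition in [10] requires this at every solution with a common modulus.

Let $\gamma$ be a geodesic. Parallel transport identifies all the spaces $\gamma'(t)^\perp$ with one Euclidean space $E$. The *Jacobi operators* $A(t)v=-R(v,\gamma'(t))\gamma'(t)$ are symmetric and positive semidefinite on $E$, and normal Jacobi fields satisfy $Y''=A(t)Y$. A subspace of $E$ is *invariant* on an interval if it is preserved by $A(t)$ for every $t$ in that interval. Its orthogonal complement is then invariant too.

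**Proposition 2.2.** [12, Lemma 2.1] *If $\gamma((a,b))\subset X$, there is a closed convex cone $C\subset E$ such that, for all $t\in(a,b)$ and $\sigma\ge0$,*
$$T_X(\gamma(t))=\mathbb R\gamma'(t)\oplus C,\qquad e^{-\sigma A(t)}C\subset C. \tag{3}$$

In [12] the second assertion has the form "$-A(t)v$ is tangent to $C$ at every $v\in C$". The two forms are equivalent by Nagumo's invariance theorem.

**Definition 2.3.** A geodesic segment is *irreducible* if $\{0\}$ and $E$ are its only invariant subspaces. The manifold is *Jacobi irreducible* if all its nontrivial geodesic segments are irreducible.

Reducible geodesics are called exceptional in [12]. The proof of [12, Proposition 1.5] shows that they are absent for a dense $G_\delta$ set of smooth metrics in the $C^2$ topology. Since negative curvature is a $C^2$-open condition on a closed manifold, *the universal cover of a closed manifold with a generic negatively curved metric is a Jacobi irreducible Hadamard manifold.*

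We shall use the following boundary value problem. Let $\mathcal L(t)$, $t\in[a,b]$, be a smooth family of symmetric positive semidefinite operators on a finite-dimensional Euclidean space $Z$. For $\tau\in(a,b)$ and $k\in Z$, we seek a continuous $u:[a,b]\to Z$ such that
$$u''=\mathcal L(t)u\ \ (t\ne\tau),\qquad u(a)=u(b)=0,\qquad u'(\tau-)-u'(\tau+)=k. \tag{4}$$
The form $\int_a^b(\|u'\|^2+\langle\mathcal Lu,u\rangle)\,dt$ is coercive on $H_0^1$. Hence (4) has a unique solution, which depends continuously on $\mathcal L$, $\tau$ and $k$. The next lemma is a version of the invariance principle in [14].

**Lemma 2.4.** *Let $\mathcal K\subset Z$ be a closed convex cone with $e^{-\sigma\mathcal L(t)}\mathcal K\subset\mathcal K$ for all $t\in(a,b)$ and $\sigma\ge0$. If $k\in\mathcal K$, then the solution of (4) takes its values in $\mathcal K$.*

**Proof.** Replacing $\mathcal L$ by $\mathcal L+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that $\mathcal L$ is positive definite. Suppose that the distance from $u(t)$ to $\mathcal K$ has a positive maximum at $t_1\in(a,b)$. Write $u(t_1)=\pi+n$, where $\pi$ is the projection onto $\mathcal K$. Then $n\in\mathcal K^\circ$, $n\neq0$ and $\langle n,\pi\rangle=0$. The function $\sigma\mapsto\langle n,e^{-\sigma\mathcal L(t_1)}\pi\rangle$ is nonpositive and vanishes at $0$, so $\langle n,\mathcal L(t_1)\pi\rangle\ge0$.

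The function $\varphi=\langle n,u\rangle$ is at most $\|n\|$ times the distance from $u$ to $\mathcal K$, so it has a maximum at $t_1$. Since $\langle n,k\rangle\le0$, we have $\varphi'(t_1-)\le\varphi'(t_1+)$, even if $t_1=\tau$. Both derivatives therefore vanish. But
$$\varphi''(t_1+)=\langle n,\mathcal L(t_1)n\rangle+\langle n,\mathcal L(t_1)\pi\rangle>0,$$
which is impossible at a maximum. □

## 3. Automatic weak sharpness and finite convergence results

Let $x=\gamma(a)$, $y=\gamma(b)$ and $z=\gamma(\tau)$, where $a<\tau<b$. The function $f=d_x+d_y$ is smooth near $z$, and $\nabla f(z)=0$. Its Hessian at $z$ annihilates $\gamma'(\tau)$ and restricts to a positive definite operator $H$ on $E$.

By the Jacobi field formula for the Hessian of a distance function, the solution $Y$ of (4) with $\mathcal L=A$ and $k=Hw$ satisfies $Y(\tau)=w$. In particular, $H$ maps every subspace that is invariant on $[a,b]$ onto itself.

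**Definition 3.1.** Let $w\in E$. We denote by $W(w)$ the smallest subspace that contains $w$ and is invariant on $[a,b]$. We say that $w$ satisfies the *rank condition* on $[a,b]$ if $W(w)=E$.

For $w\ne0$, put $\xi=Hw$ and let $\Theta$ be the symmetric operator-valued solution of
$$\Theta''=A\Theta+\Theta A\ \ (t\ne\tau),\qquad\Theta(a)=\Theta(b)=0,\qquad\Theta'(\tau-)-\Theta'(\tau+)=\frac{\xi\xi^{T}}{\|\xi\|}. \tag{5}$$
The *Gramian* of $w$ is $G_\tau(w)=\Theta(\tau)$.

Problem (5) has the form (4), because $S\mapsto AS+SA$ is symmetric and positive semidefinite for the trace inner product. The Gramian is continuous in $(\tau,w)$ and positively homogeneous of degree one in $w$. The proof of the next result follows the pattern of the strong maximum principle in [15].

**Proposition 3.2.** *For $w\ne0$, the Gramian $G_\tau(w)$ is positive semidefinite and its range is $W(w)$.*

**Proof.** The semigroup of $S\mapsto AS+SA$ is $S\mapsto e^{-\sigma A}Se^{-\sigma A}$. It preserves the cone of positive semidefinite operators with range in $W(w)=W(\xi)$. By Lemma 2.4, every $\Theta(t)$ lies in this cone. It remains to prove that the range of $\Theta(\tau)$ contains $W(\xi)$.

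We first show that $\Theta$ has constant rank on $(a,b)$. Let $j$ be the largest dimension of $\ker\Theta(t)$ there, attained at $t_1$. If $j=0$, the proposition is proved, so let $j\ge1$. Let $\beta(t)\ge0$ be the sum of the $j$ smallest eigenvalues of $\Theta(t)$. For an orthogonal projection $\Pi$ of rank $j$, put $\beta_\Pi=\operatorname{tr}(\Pi\Theta)$. By Ky Fan's principle and (5),
$$\beta_\Pi\ge\beta,\qquad\beta_\Pi'(t-)\ge\beta_\Pi'(t+)\quad\text{on }(a,b). \tag{6}$$

Suppose that $\beta(t_2)>0$ for some $t_2\in(a,b)$. Reversing $t$ if necessary, assume $t_2>t_1$. Choose $\mu>0$ with $\mu^2\ge2\max_{[a,b]}\|A\|$. Let $h$ be the multiple of $\sinh\mu(t-t_1)$ with $h(t_2)=\beta(t_2)$.

We claim that $\beta\ge h$ on $[t_1,t_2]$. Otherwise $\beta-h$ has a negative minimum at an interior point $t_3$. Choose $\Pi$ commuting with $\Theta(t_3)$ such that $\beta_\Pi(t_3)=\beta(t_3)$. By (6), the function $\beta_\Pi-h$ has a local minimum at $t_3$, and both its one-sided derivatives vanish there. Since $\Pi\Theta(t_3)$ is positive semidefinite, at $t_3$ we have
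$$(\beta_\Pi-h)''=2\operatorname{tr}(A\Pi\Theta)-\mu^2h\le\mu^2(\beta-h)<0.$$
This contradiction proves the claim.

Now let $\Pi$ project onto $\ker\Theta(t_1)$. The claim gives $\beta_\Pi'(t_1+)>0$. On the other hand, $\beta_\Pi\ge0=\beta_\Pi(t_1)$ gives $\beta_\Pi'(t_1-)\le0$. This contradicts (6). Thus $\beta\equiv0$, and the rank is constant.

On each of $(a,\tau)$ and $(\tau,b)$, the kernels therefore form a smooth bundle. For a smooth section $v$ we have $\Theta'v=-\Theta v'$, and hence $\langle\Theta'v,v\rangle=0$. Differentiating again,
$$0=\langle\Theta''v,v\rangle+2\langle\Theta'v,v'\rangle=-2\langle\Theta v',v'\rangle .$$
So $v'$ lies in the kernel, which is therefore constant on each of the two intervals. By continuity and constancy of the rank, it equals $N:=\ker\Theta(\tau)$ on both.

For $v\in N$, equation (5) gives $\Theta Av=\Theta''v=0$ off $\tau$, and also $\langle\xi,v\rangle=0$. Thus $N^\perp$ is an invariant subspace containing $\xi$, and so it contains $W(\xi)$. □

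Let $\alpha_\tau(w)>0$ be the smallest eigenvalue of $G_\tau(w)$ on $W(w)$. It depends only on $w$, $\tau$ and the Jacobi operators on $[a,b]$. We can now prove the main inequality.

**Theorem 3.3.** *Let $V$ be pseudomonotone, let $x=\gamma(a)$ and $y=\gamma(b)$ be solutions of (1), and let $z=\gamma(\tau)$ with $a<\tau<b$. Then $z\in X^*$ and $w:=V(z)\in E$. If $w\ne0$, then*
$$\langle V(z),v\rangle\ge\alpha_\tau(w)\,\|\Pi v\|\quad\text{for all }v\in T_X(z), \tag{7}$$
*where $\Pi$ is the orthogonal projection of $T_zM$ onto $W(w)$.*

**Proof.** Applying (2) with $p=z$ to both $x$ and $y$ gives $w\perp\gamma'(\tau)$. If $w=0$, then $z\in X^*$. Assume that $w\ne0$, and let $C$ be the cone in (3).

Let $p_\varepsilon=\exp_z\varepsilon v\in X$ for small $\varepsilon>0$. By (2),
$$\langle V(p_\varepsilon),\nabla f(p_\varepsilon)\rangle\ge0.$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $\nabla f(z)=0$ and $V$ is continuous, we obtain $\operatorname{Hess}f(v,w)\ge0$. This extends by continuity to all $v\in T_X(z)$, so $\xi=Hw\in C^+$.

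Let $C_1$ be the closure of $\Pi C$, and put $U=\{v\in C_1:\|v\|\le1\}$. For $t\in(a,b)$ and $\sigma\ge0$, the operator $e^{-\sigma A(t)}$ commutes with $\Pi$, preserves $C$, and has norm at most one. Hence it maps $U$ into itself. Since $\xi\in W(w)$, we also have
$$0\le\langle\xi,v\rangle\le\|\xi\|\quad\text{for all }v\in U. \tag{8}$$

On $Z=E\times\operatorname{Sym}(E)$, consider
$$\mathcal L(t)(\eta,S)=\big(A(t)\eta,\ A(t)S+SA(t)\big),$$
$$\mathcal K=\{(\eta,S):\langle\eta,v\rangle\ge\langle Sv,v\rangle\ \text{ for all }v\in U\}.$$
The set $\mathcal K$ is a closed convex cone. It is preserved by
$$e^{-\sigma\mathcal L}(\eta,S)=(e^{-\sigma A}\eta,\ e^{-\sigma A}Se^{-\sigma A}),$$
because testing this pair with $v$ amounts to testing $(\eta,S)$ with $e^{-\sigma A}v\in U$. By (8), the vector $k=(\xi,\xi\xi^T/\|\xi\|)$ belongs to $\mathcal K$.

The solution of (4) for these data has the value $(w,G_\tau(w))$ at $\tau$, and by Lemma 2.4 this value lies in $\mathcal K$. Hence every unit vector $v\in C_1\subset W(w)$ satisfies
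$$\langle w,v\rangle\ge\langle G_\tau(w)v,v\rangle\ge\alpha_\tau(w).$$
For $v\in T_X(z)$ we have $\Pi v\in C_1$ and $\langle w,v\rangle=\langle w,\Pi v\rangle$. This gives (7), and (7) implies that $z\in X^*$. □

In particular, $X^*$ is convex, as is known for monotone fields [17].

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $w=V(z)$ satisfies the rank condition on $[a,b]$. Then $X^*\subset\gamma(\mathbb R)$, and $X^*$ is weakly sharp at $z$ with modulus $\alpha_\tau(w)$. It is also weakly sharp, with a common modulus, at all solutions near $z$.*

**Proof.** If $q\in X^*$, then $v=\exp_z^{-1}q$ lies in $T_X(z)$, and $\langle w,v\rangle\le0$ by (2). By (7), $v$ is tangent to $\gamma$. Thus $X^*\subset\gamma(\mathbb R)$ and $N_{X^*}(z)=E$, so (7) is weak sharpness at $z$. Finally, $G_t(V(\gamma(t)))$ is continuous in $t$ and positive definite at $t=\tau$. It is therefore uniformly positive definite for $t$ near $\tau$. □

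**Remark 1.** In a space of constant curvature, $W(w)=\mathbb Rw$ and (7) contains no information beyond $z\in X^*$. The theorem exploits the dependence of the curvature on the direction. We do not claim that the constant $\alpha_\tau(w)$ is optimal.

On an irreducible segment, every nonzero vector satisfies the rank condition. This leads to the following description of the solution set.

**Theorem 3.5.** *Let $M$ be Jacobi irreducible and let $V$ be monotone. Suppose that $X^*$ has at least two points and that $V$ is not identically zero on $X^*$. Then the following assertions hold.*

1. *The set $X^*$ is a closed, possibly unbounded, interval of a geodesic.*
2. *It is weakly sharp at each of its points that is not an endpoint, with a common modulus on every compact set of such points.*
3. *If $z$ lies strictly between $x,y\in X^*$, then*
$$\langle V(z),v\rangle\ge c(x,z,y)\,\|V(z)\|\,\|v\|\quad\text{for all }v\in T_X(z)\cap N_{X^*}(z),$$
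*where $c(x,z,y)>0$ depends neither on $X$ nor on $V$.*

**Proof.** Choose $x_1\in X^*$ with $V(x_1)\ne0$ and join it to another solution by a geodesic $\gamma$. The field $V$ is nonzero at interior points of this segment near $x_1$. Corollary 3.4 gives $X^*\subset\gamma(\mathbb R)$, and the first assertion follows because $X^*$ is closed and convex.

The third assertion follows from (7) with $c=\min_{\|w\|=1}\alpha_\tau(w)$. This minimum is positive, since $G_\tau(w)$ is positive definite and continuous on the unit sphere.

For the second assertion, let $C$ be the cone in (3) along $X^*$. If $C=\{0\}$, there is nothing to prove. Otherwise the span of $C$ is a nonzero invariant subspace, so it equals $E$. By Corollary 3.4 and compactness, it suffices to show that $V(z)\ne0$ at every $z\in X^*$ that is not an endpoint.

Suppose that $V(z)=0$. Take $x=x_1$ and a solution $y$ on the other side of $z$. For $p\in X$ near $z$, monotonicity and (2) give
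$$\langle V(p),\nabla f(p)\rangle\ge\frac{\langle V(x),\exp_x^{-1}p\rangle}{d(x,p)}\ge0 .$$
Taking $p=z$ shows that $\langle V(x),\exp_x^{-1}z\rangle=0$. For $p=\exp_z\varepsilon v\in X$, the left side is $o(\varepsilon)$. Hence
$$\langle V(x),(d\exp_x^{-1})_zv\rangle=0\quad\text{for all }v\in T_X(z).$$
These vectors span $T_zM$, and $(d\exp_x^{-1})_z$ is invertible. So $V(x)=0$, a contradiction. □

We turn to the inexact proximal point algorithm of [10]. Given $x_0\in X$, stepsizes $\lambda_n>0$ and errors $e_{n+1}\in T_{x_{n+1}}M$, it produces points $x_{n+1}\in X$ with
$$\langle\lambda_nV(x_{n+1})-e_{n+1}-\exp_{x_{n+1}}^{-1}x_n,\ \exp_{x_{n+1}}^{-1}p\rangle\ge0\quad\text{for all }p\in X. \tag{9}$$
The algorithm is *exact* if all errors vanish.

Let $V$ be monotone, let $S\subset X^*$ be nonempty, closed and convex, and suppose that $x_{n+1}\notin S$. Take $p=P(x_{n+1},S)$ in (9). Using (2) and the convexity of $d_S$, we obtain
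$$0\le\lambda_n\langle V(x_{n+1}),\nabla d_S(x_{n+1})\rangle\le d_S(x_n)-d_S(x_{n+1})+\|e_{n+1}\|. \tag{10}$$
In particular,
$$d(x_{n+1},q)\le d(x_n,q)+\|e_{n+1}\|\quad\text{for all }q\in X^*. \tag{11}$$
The next proposition is a local form of the standard termination argument [2,9,10].

**Proposition 3.6.** *Let $V$ be monotone and let $z\in X^*$. Suppose that $X^*$ is weakly sharp with modulus $\alpha$ at every point of $X^*\cap B(z,\rho)$, where $\rho>0$.*

1. *If $x_n\to z$, $\|e_n\|\to0$ and $\inf\lambda_n>0$, then $x_n\in X^*$ for all large $n$.*
2. *If the algorithm is exact and $x_0\in B(z,\rho)$, then $x_n\in X^*$ as soon as $\sum_{i<n}\lambda_i\ge d(x_0,X^*)/\alpha$.*

**Proof.** Let $p\in X\cap B(z,\rho)$ with $p\notin X^*$, and put $q=P(p,X^*)$. Then $q\in B(z,\rho)$ and $\exp_q^{-1}p\in T_X(q)\cap N_{X^*}(q)$. By monotonicity, $\langle V(p),\nabla d_{X^*}(p)\rangle\ge\alpha$. So (10) gives
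$$\lambda_n\alpha\le d_{X^*}(x_n)-d_{X^*}(x_{n+1})+\|e_{n+1}\|$$
whenever $x_{n+1}\in B(z,\rho)\setminus X^*$. In the first case, the right side tends to zero. In the second case, (11) keeps the sequence in $B(z,\rho)$ and makes it stationary once it reaches $X^*$. Summing the inequality finishes the proof. □

**Theorem 3.7.** *Under the assumptions of Theorem 3.5, let $\{x_n\}$ satisfy (9) with $\inf\lambda_n>0$ and $\sum\|e_n\|<\infty$. Then $\{x_n\}$ converges to a solution $\bar x$. Unless $\bar x$ is an endpoint of $X^*$, we have $x_n\in X^*$ for all large $n$.*

**Proof.** By (11), $d(x_n,q)$ converges for every $q\in X^*$. As in [10], the comparison inequality for triangles, together with (2) and (9), gives
$$d^2(x_n,x_{n+1})\le d^2(x_n,q)-d^2(x_{n+1},q)+2\|e_{n+1}\|\,d(x_{n+1},q)\longrightarrow0 .$$
Dividing (9) by $\lambda_n$ and using continuity, we see that every cluster point of the bounded sequence $\{x_n\}$ is a solution. Taking such a point as $q$ proves convergence. The last assertion follows from Theorem 3.5 and Proposition 3.6. □

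**Remark 2.** Suppose in Theorem 3.7 that the algorithm is exact and starts in a ball $B(z,\rho)$, with $z\in X^*$, that contains no endpoint of $X^*$. Then the iteration bound of Proposition 3.6 applies, with the common modulus supplied by Theorem 3.5.

## 4. Necessity of the rank condition and examples

We first construct problems with a segment of solutions. Convex bodies with a boundary segment are constructed in [13], and we claim no novelty for the existence of such sets. We give a direct proof because we must prescribe both the tangent cone and a monotone field.

**Proposition 4.1.** *Let $z=\gamma(0)$, let $\varepsilon>0$, and let $W\subset E$ be invariant on $[-\varepsilon,\varepsilon]$. Let $D\subset W$ be a closed convex cone containing no line, such that $e^{-\sigma A(t)}D\subset D$ for $|t|\le\varepsilon$ and $\sigma\ge0$. Let $w\ne0$ be an interior point of $D$ relative to $W$.*

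*Then there are a compact convex set $X$ with nonempty interior, a continuous monotone field $V$ on $X$, and $\delta>0$ such that $V(z)=w$, $X^*=\gamma([-\delta,\delta])$, and $V$ has no zero on $X^*$.*

*If $W\ne E$, then $X^*$ is not weakly sharp at $z$. Moreover, there are starting points arbitrarily close to $z$ from which the exact algorithm with $\lambda_n=1$ never reaches $X^*$.*

**Proof.** We use Fermi coordinates $(t,s)\mapsto\exp_{\gamma(t)}s$, $s\in E$, on a small ball $B(z,\rho)$ with $\rho<\varepsilon$. On this ball, $|t|\le\rho$ and $\|s\|\le\rho$.

The metric coefficients satisfy $g_{tt}=1+\langle A(t)s,s\rangle+O(\|s\|^3)$, and the others differ from the Euclidean ones by $O(\|s\|^2)$. Hence, along any geodesic in the ball, with $Q=\|s\|^2+\|\dot s\|^2$,
$$\ddot s=\dot t^2A(t)s+O(Q),\qquad\ddot t=O(Q),\qquad\dot t^2+\|\dot s\|^2=1+O(\|s\|^2). \tag{12}$$
Also $|\dot t|\le1$, because the projection onto $\gamma(\mathbb R)$ is nonexpansive.

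Choose $e$ in the interior of the dual cone $D^+\subset E$. The set $D_1=\{\eta\in D:\langle\eta,e\rangle=1\}$ is compact and generates $D$. Put
$$\Lambda=\max\{|\langle A(t)\eta,e\rangle|:|t|\le\varepsilon,\ \eta\in D_1\},\qquad N=2\Lambda+1,\qquad\psi=(1+Nt^2)\|s\|^2.$$
Along a geodesic,
$$\ddot\psi=2N(\dot t^2+t\ddot t)\|s\|^2+8Nt\dot t\langle s,\dot s\rangle+2(1+Nt^2)\big(\|\dot s\|^2+\langle s,\ddot s\rangle\big).$$
By (12) and $A\ge0$, this is at least $2N\|s\|^2+2\|\dot s\|^2-O(\rho)Q$. For small $\rho$, therefore,
$$\ddot\psi\ge N\|s\|^2+\|\dot s\|^2,\qquad\psi\le2\|s\|^2. \tag{13}$$

Let $J$ be the Jacobi field with $J(0)=w$ and $J'(0)=0$. It takes its values in $W$. Decreasing $\rho$, we may assume that $\rho\sqrt{\Lambda+1}<\pi/2$, and that for some $\alpha_0>0$ the ball in $W$ of radius $\alpha_0$ about $J(t)$ lies in $D$ whenever $|t|\le\rho$.

*Step 1: the constraint set.* Let $\phi_0(s)=\max_{\eta\in D_1}(-\langle\eta,s\rangle)$, so that $D^+=\{\phi_0\le0\}$. If $\eta$ attains the maximum at $s$, then $s+\phi_0(s)e$ lies in $D^+$ and is orthogonal to $\eta$. The invariance of $D$ gives $\langle A(t)\eta,s+\phi_0(s)e\rangle\le0$, and so
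$$-\langle\eta,A(t)s\rangle\ge-\Lambda|\phi_0(s)|. \tag{14}$$

Choose $K>0$ such that $|\langle\eta,\ddot s-\dot t^2A(t)s\rangle|\le KQ$ for all $\eta\in D_1$. Define
$$\phi=\phi_0(s)+K\psi,\qquad X=\{p\in B(z,\rho):\phi(p)\le0\}.$$
Consider a point where $\phi>0$, and a maximizing $\eta$ at that point. The smooth function $\phi_\eta=-\langle\eta,s\rangle+K\psi$ is at most $\phi$, with equality at the point. There $|\phi_0|\le\phi+2K\|s\|^2$, so (12)–(14) give, along any geodesic through the point,
$$\ddot\phi_\eta\ge-\Lambda\big(\phi+2K\|s\|^2\big)-KQ+K\big(N\|s\|^2+\|\dot s\|^2\big)=-\Lambda\phi. \tag{15}$$

Now join two points of $X$ by a geodesic parametrized by $r\in[-\ell,\ell]$. It stays in $B(z,\rho)$, and $\ell\le\rho$. The function $\chi(r)=\cos(r\sqrt{\Lambda+1})$ is positive on this interval. If $\phi$ were positive somewhere on the geodesic, $\phi/\chi$ would have a positive maximum $\kappa$ at an interior point. There $\phi_\eta-\kappa\chi$ would have a local maximum. By (15), its second derivative would be at least $-\Lambda\phi+(\Lambda+1)\phi>0$, a contradiction. Hence $X$ is convex.

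We have $\gamma([-\rho,\rho])\subset X\subset\{s\in D^+\}$. If $|t|<\rho$ and $v\in\operatorname{int}D^+$, then $\phi(t,\sigma v)<0$ for small $\sigma>0$. So $X$ has nonempty interior, and
$$T_X(\gamma(t))=\mathbb R\gamma'(t)\oplus D^+,\qquad|t|<\rho. \tag{16}$$

*Step 2: the vector field.* Consider the one-form $\omega=\langle J(t),ds\rangle-\langle J'(t),s\rangle\,dt$. By (12) and $J''=AJ$, along a geodesic $c$ we have
$$\big(\omega(\dot c)\big)^{\cdot}=\langle J,\ddot s\rangle-\dot t^2\langle J'',s\rangle-\langle J',s\rangle\ddot t=O(Q).$$
By (13), for large $K'$ the form $\omega+K'd\psi$, evaluated on $\dot c$, is nondecreasing along every geodesic in the ball. Its dual vector field $V_0$ is thus monotone, and $V_0(\gamma(t))=J(t)$.

Put $\delta=\rho/2$, $S=\gamma([-\delta,\delta])$ and $V=V_0+\nabla(\tfrac12d_S^2)$. This field is continuous and monotone. On $S$ it equals $J(t)\in D\setminus\{0\}$, so $S\subset X^*$ by (16). If $p\in X\setminus S$ and $q=P(p,S)$, then
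$$-\langle V(p),\exp_p^{-1}q\rangle\ge\langle V_0(q),\exp_q^{-1}p\rangle+d^2(p,q)>0.$$
Hence $X^*=S$.

*Step 3: the case $W\ne E$.* The orthogonal complement of $W$ in $E$ lies in $D^+=T_X(z)\cap N_{X^*}(z)$ and is orthogonal to $w$. So weak sharpness fails at $z$.

Let $0<r<\min\{\delta,\alpha_0\}$. Since $X\cap B(z,r)$ has nonempty interior, it contains a point $x_0$ with $s(x_0)\notin W$. The exact iterates with $\lambda_n=1$ exist because $X$ is compact [6], and they remain in $B(z,r)$ by (11). Suppose that $s(x_n)\notin W$, but $x_{n+1}=(t,v)$ with $v\in W$.

If $v=0$, then (9) and (16) give $J(t)-\exp_{\gamma(t)}^{-1}x_n\in D$. Hence $\exp_{\gamma(t)}^{-1}x_n\in W$, that is, $s(x_n)\in W$. This is a contradiction.

If $v\ne0$, then $v\in D^+\cap W$. Monotonicity and (10) give
$$\alpha_0\le\frac{\langle J(t),v\rangle}{\|v\|}\le\langle V(x_{n+1}),\nabla d_S(x_{n+1})\rangle\le d_S(x_n)\le r,$$
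again a contradiction. By induction, $s(x_n)\notin W$ for all $n$, so $x_n\notin X^*$. □

Fix a geodesic $\gamma$, put $z=\gamma(0)$, and let $w\in E\setminus\{0\}$. We say that a problem $(X,V)$ *has data* $(\gamma,w)$ if $X$ has nonempty interior, $V$ is continuous and monotone, $V(z)=w$, and $\gamma([-\varepsilon,\varepsilon])\subset X^*$ for some $\varepsilon>0$.

**Theorem 4.2.** *Suppose that at least one problem has data $(\gamma,w)$. Then the following are equivalent.*

1. *The vector $w$ satisfies the rank condition on $[-\varepsilon,\varepsilon]$ for every $\varepsilon>0$.*
2. *For every problem with these data, $X^*$ is weakly sharp at $z$.*
3. *For every problem with these data, the exact algorithm with $\lambda_n=1$ terminates from all starting points in $X$ sufficiently close to $z$.*

**Proof.** The first assertion implies the other two by Corollary 3.4 and Proposition 3.6.

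Suppose that it fails, and take a problem with the given data. For some small $\varepsilon>0$, we have $\gamma([-2\varepsilon,2\varepsilon])\subset X^*$, and the space $W=W(w)$ for this interval differs from $E$. Let $C$ be the cone in (3), and put $D=C^+\cap W$.

Since $X$ has nonempty interior, so does $C$ in $E$, and therefore $D$ contains no line. Since $A(t)$ is symmetric, $e^{-\sigma A(t)}D\subset D$ for $|t|\le\varepsilon$. By (7), $D$ contains the ball in $W$ of radius $\alpha_\tau(w)$ about $w$, where $\tau=0$. Proposition 4.1 now gives a problem with the same data for which both the second and the third assertions fail. □

The next result provides problems to which Theorem 3.5 applies. It also shows that, in low dimensions, the hypothesis on $M$ in that theorem is necessary.

**Corollary 4.3.**

1. *If the smallest eigenvalue of $A(0)$ is simple, then some segment $\gamma([-\delta,\delta])$, $\delta>0$, is the solution set of a continuous monotone problem in which $X$ has nonempty interior and $V$ has no zero on $X^*$. On a Jacobi irreducible manifold of dimension three, every nontrivial geodesic segment contains such a solution set.*
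2. *If $m\le6$, then the conclusions of Theorem 3.5 hold for all problems satisfying its assumptions on $V$ and $X^*$ if and only if $M$ is Jacobi irreducible.*

**Proof.** Let $W$ be invariant near $t=0$, and suppose that the smallest eigenvalue of $A(0)|_W$ is simple, with unit eigenvector $w$. Let $D\subset W$ be the circular cone of half-angle $\pi/4$ about $w$, or the half-line through $w$ if $\dim W=1$. Its boundary rays are generated by $w+u$, where $u\in W$ is a unit vector orthogonal to $w$, and the inward normal there is $w-u$. We have
$$\langle-A(0)(w+u),w-u\rangle=\langle A(0)u,u\rangle-\langle A(0)w,w\rangle>0.$$
This inequality persists uniformly in $u$ for $A(t)$ with small $|t|$. Hence $D$ is invariant, and Proposition 4.1 applies.

Taking $W=E$ proves the first assertion. In dimension three, an irreducible segment has an interior point where $A$ is not scalar, and there both eigenvalues are simple.

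If $m\le6$ and some segment is reducible, it has an invariant subspace $W\ne E$ of dimension one or two. If all $A(t)|_W$ are scalar, replace $W$ by a line in it. Otherwise, pass to an interior point where the two eigenvalues of $A(t)|_W$ differ. In both cases Proposition 4.1 gives a problem that is not weakly sharp at an interior point of its solution segment. The converse is Theorem 3.5. □

**Remark 3.** The endpoints cannot be included in Theorems 3.5 and 3.7. In the problem constructed in Proposition 4.1, the vector $\gamma'(\delta)$ lies in $T_X(\gamma(\delta))\cap N_{X^*}(\gamma(\delta))$ and is orthogonal to $V(\gamma(\delta))$. Moreover, for $\delta<t_0<\rho$, the points $x_n=\gamma(t_n)$ with
$$t_{n+1}-\delta=\frac{t_n-\delta}{1+\lambda_n}$$
satisfy (9) with zero errors and never reach $X^*$. The assumption that $V$ is not identically zero on $X^*$ is also needed, as is shown by $X=M$ and $V=\nabla(\tfrac12d_S^2)$ for a segment $S$.

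We end with two examples.

**Example 4.4.** On a symmetric space, $A$ is constant and $W(w)=\operatorname{span}\{w,Aw,\dots,A^{m-2}w\}$. The rank condition is then Kalman's controllability condition for the pair $(A,w)$.

Let $z$ be the midpoint of a segment of length $2r$. Choose an orthonormal eigenbasis of $A$ with eigenvalues $a_i$, and put
$$\zeta(\mu)=\frac{\tanh(r\sqrt\mu)}{2\sqrt\mu},\qquad\zeta(0)=\frac r2.$$
The equations in (5) decouple, and we find
$$\xi_i=\frac{w_i}{\zeta(a_i)},\qquad G_\tau(w)_{ij}=\zeta(a_i+a_j)\,\frac{\xi_i\xi_j}{\|\xi\|}.$$

For instance, let $M$ consist of the positive definite $3\times3$ matrices of determinant one, with the affine-invariant metric. Let $\gamma(t)=e^{tU}$, where $U=\operatorname{diag}(u_1,u_2,u_3)$ has trace zero and norm one, and the three numbers $|u_i-u_j|$ are positive and distinct. The eigenvalues of $A$ are $0$, on the diagonal matrices in $E$, and $(u_i-u_j)^2/4$, on the off-diagonal entries.

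Suppose that a continuous pseudomonotone problem has solutions on $\gamma$ on both sides of the identity $I$. By Corollary 3.4, it is weakly sharp at $I$ whenever the diagonal part of $V(I)$ and its three off-diagonal entries are nonzero. Every such vector of $E$ occurs as $V(I)$ for a monotone problem: apply Proposition 4.1 to the orthant containing it.

**Example 4.5.** Equip $\mathbb R\times\mathbb R^2$ with the metric
$$u^2dt^2+ds_1^2+ds_2^2,\qquad u=1+\tfrac12(s_1\cos t+s_2\sin t)^2.$$
It is complete because $u\ge1$. In the orthonormal frame $e_0=u^{-1}\partial_t$, $e_i=\partial_{s_i}$, the only nonzero curvature components, up to symmetries, are
$$\langle R(e_i,e_0)e_0,e_j\rangle=-u^{-1}\,\partial_{s_i}\partial_{s_j}u.$$
Since $u$ is convex in $s$, this is a Hadamard manifold.

Along the geodesic $\gamma(t)=(t,0)$, the fields $e_1,e_2$ are parallel, and $A(t)$ is the orthogonal projection onto the line through $(\cos t,\sin t)$. Every nontrivial segment of $\gamma$ is therefore irreducible. By Corollary 4.3, there are monotone problems, with constraint sets of nonempty interior and nonvanishing fields on $X^*$, whose solution set is a segment of $\gamma$. By Corollary 3.4, every such problem is weakly sharp at all interior points of its segment, in contrast with the Euclidean example of the introduction.

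## References

[1] Burke JV, Ferris MC. Weak sharp minima in mathematical programming. SIAM J. Control Optim. 1993; 31: 1340–1359.

[2] Ferris MC. Finite termination of the proximal point algorithm. Math. Program. 1991; 50: 359–366.

[3] Patriksson M. A Unified Framework of Descent Algorithms for Nonlinear Programs and Variational Inequalities. Ph.D. Thesis, Linköping Institute of Technology; 1993.

[4] Marcotte P, Zhu DL. Weak sharp solutions of variational inequalities. SIAM J. Optim. 1998; 9: 179–189.

[5] Al-Homidan S, Ansari QH, Nguyen LV. Finite convergence analysis and weak sharp solutions for variational inequalities. Optim. Lett. 2017; 11: 1647–1662.

[6] Németh SZ. Variational inequalities on Hadamard manifolds. Nonlinear Anal. 2003; 52: 1491–1498.

[7] Li C, Mordukhovich BS, Wang JH, Yao JC. Weak sharp minima on Riemannian manifolds. SIAM J. Optim. 2011; 21: 1523–1560.

[8] Bento GC, Cruz Neto JX. Finite termination of the proximal point method for convex functions on Hadamard manifolds. Optimization. 2014; 63: 1281–1288.

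[9] Wang J, Li C, López G, Yao JC. Proximal point algorithms on Hadamard manifolds: linear convergence and finite termination. SIAM J. Optim. 2016; 26: 2696–2729.

[10] Nguyen LV. Weak sharpness and finite termination for variational inequalities on Hadamard manifolds. Preprint, Optimization Online; 2019.

[11] Criscitiello C, Boumal N. Curvature and complexity: better lower bounds for geodesically convex optimization. Proc. Mach. Learn. Res. 2023; 195. arXiv:2306.02959.

[12] Lytchak A, Petrunin A. About every convex set in any generic Riemannian manifold. J. Reine Angew. Math. 2022; 782: 235–245. arXiv:2103.15189.

[13] Qiu H. Riemannian convex bodies with a boundary geodesic segment. Preprint, arXiv:2611.02355; 2026.

[14] Weinberger HF. Invariant sets for weakly coupled parabolic and elliptic systems. Rend. Mat. 1975; 8: 295–310.

[15] Hamilton RS. Four-manifolds with positive curvature operator. J. Differential Geom. 1986; 24: 153–179.

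[16] Sakai T. Riemannian Geometry. American Mathematical Society, Providence; 1996.

[17] Li C, Yao JC. Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm. SIAM J. Control Optim. 2012; 50: 2486–2514.
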